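# A Short Consistency Proof for Refined Instrumental Variable Identification of Additive MIMO Continuous-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive multi-input multi-output (MIMO) continuous-time models can be estimated in open or closed loop by refined instrumental variables. González, van der Hulst, Classens and Oomen gave a generic consistency theorem for this estimator under a singular-value condition. We prove that theorem from one rational identity, which turns the estimating equations into an exact equation for the parameter error. The proof needs no Sylvester matrices, spectral analysis or genericity argument. As in the original proof, the signals are second-order ergodic, the iterations converge, and stability and the singular-value condition are required at the limit of the estimates. For consistent estimates, white Gaussian noise and a nonsingular information matrix, the same equation gives the asymptotic distribution.

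## 1 Introduction

Refined instrumental variable methods estimate continuous-time models by solving a sequence of linear problems. They were introduced for open-loop data [2] and later adapted to feedback [3]. Recent versions treat sums of low-order transfer functions, in both the single-input single-output (SISO) case [4] and the MIMO case [5].

The statistical theory of the MIMO version is due to González, van der Hulst, Classens and Oomen [1]. Their main theorem establishes generic consistency, and their two distribution theorems rest on it. The proof extends the approach of Söderström and Stoica [6] and Pan et al. [7]. It factors the regressor and the instrument through Sylvester matrices, proves by Parseval's theorem that the remaining factor is positive definite at the true system, and passes to almost all models by analyticity. A further factorization handles the residual. We know of no other proof for additive MIMO systems.

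Our starting point is the classical fact that an output error is a filtered regressor times the parameter error, plus noise. See [9, Chs. 3–4] and, recently, [10, Property 1]. Eckhard et al. [11] use the resulting factorization of the gradient to study local minima of discrete-time criteria. The closest continuous-time precedent is Pan et al. [8]. For a single SISO transfer function in open loop, they introduce an unimplementable "theoretical" regressor and obtain an exact error equation. They use it to find the asymptotic distribution, with consistency assumed.

We show that an equation of this kind also proves consistency, for additive MIMO models and under feedback. The contributions are:

- **C1.** A short proof of [1, Theorem 1], under the hypotheses used in its original proof and with no exceptional set of systems.
- **C2.** Proofs of the distribution formulas in [1, Theorems 2 and 3], for consistent estimates, white Gaussian noise and nonsingular information matrices. They need neither a central limit theorem nor derivatives of the estimated noise covariance.

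Sections 2 and 3 describe the system and the estimator. Section 4 contains the main proof and the asymptotic distribution. Section 5 treats structured models, and Section 6 concludes. The Appendix proves the one averaging lemma that is needed.

*Notation.* The sampling instants are $t_k=kh$, $p$ is the differentiation operator, and $q$ is the forward shift. We write
$$\langle X\rangle_N=\frac1N\sum_{k=1}^N X(t_k),\qquad \overline{\mathbb E}\{X\}=\lim_{N\to\infty}\mathbb E\langle X\rangle_N .$$
For a proper transfer function $H(p)$ and a sampled signal $u$, the signal $Hu$ is the output of the zero-order hold (ZOH) equivalent $H_{\rm d}(q)$. It is linear in $H$. Products of functions of $p$ are formed before discretization.

## 2 System and model setup

The model has $n_{\rm u}$ inputs and $n_{\rm y}$ outputs, and its transfer function is
$$G=\sum_{i=1}^K G_i,\qquad G_i=\frac{B_i}{A_i},\qquad A_i=1+\sum_{j=1}^{n_i}a_{i,j}p^j,\qquad B_i=\sum_{j=0}^{m_i}B_{i,j}p^j ,$$
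where $A_i$ is scalar and $m_i\le n_i$. The coefficients of $G_i$ form $\theta_i$, and $\beta\in\mathbb R^d$ stacks $\theta_1,\dots,\theta_K$. A star marks the true system, with any fixed ordering of its subsystems. As in [1], different $A_i^*$ have no common root, $B_i^*$ is nonzero at each root of $A_i^*$, and $m_i=n_i$ for at most one $i$.

The data satisfy
$$y=G^*u+v, \tag{1}$$
where $v$ is stationary, possibly colored, with mean zero and covariance $\Sigma_0\succ0$. The external signal $w$ and the simulated input $z_\beta$ depend on the experiment:

- In **open loop**, $w=u$ and $z_\beta=u$.
- In **closed loop**, $w$ is the reference $r$. With controller $C_{\rm d}(q)$ and $S_\beta=C_{\rm d}(I+G_{\rm d}C_{\rm d})^{-1}$, we have $u=S_{\beta^*}(r-v)$ and set $z_\beta=S_\beta r$.

Put $z=z_{\beta^*}$. In both cases $z_\beta$ is a filtered version of $w$ alone, and $u-z$ is a filtered version of $v$ alone.

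We call $\beta$ *stable* if each $A_i$ is Hurwitz of degree $n_i$ and, in closed loop, the interconnection of $C_{\rm d}$ and $G_{\rm d}$ is well posed and internally stable. These parameters form an open set, which is assumed to contain $\beta^*$.

Signals are set to zero for $k\le0$. A nonzero initial state of the plant or controller only adds exponentially decaying terms. These change the averages below by $O(1/N)$ and do not affect the results.

## 3 Refined instrumental variable method

Partition $x\in\mathbb R^d$ like $\beta$. Let $a_i^x(p)$, which has no constant term, and $B_i^x(p)$ be the polynomials whose coefficients form its $i$th block. Thus $A_i=1+a_i^\beta$ and $B_i=B_i^\beta$. Define
$$\varepsilon=y-Gu,\qquad \Sigma_N(\beta)=\langle\varepsilon\varepsilon^\top\rangle_N,\qquad \tilde y_i=y-\sum_{\ell\ne i}G_\ell u .$$
The instrument $\hat\Phi$ and the regressor $\Phi$ of [1] are the $d\times n_{\rm y}$ matrix signals given, for all $x$, by
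$$\hat\Phi^\top x=\sum_{i=1}^K\frac{B_i^x-a_i^xG_i}{A_i}\,z_\beta,\qquad 
\Phi^\top x=\sum_{i=1}^K\Big(\frac{B_i^x}{A_i}u-\frac{a_i^x}{A_i}\tilde y_i\Big). \tag{2}$$
Let $\Upsilon$ have columns $A_i^{-1}\tilde y_i$. Each iteration solves
$$\langle\hat\Phi\Sigma_N^{-1}\Phi^\top\rangle_N\,\mathcal B=\langle\hat\Phi\Sigma_N^{-1}\Upsilon\rangle_N \tag{3}$$
for a $d\times K$ matrix $\mathcal B$, with all other quantities evaluated at the current $\beta$. The diagonal blocks of $\mathcal B$ give the next $\beta$.

If $\mathcal B=\operatorname{diag}(\theta_1,\dots,\theta_K)$, the $i$th column of $\Upsilon-\Phi^\top\mathcal B$ is $\tilde y_i-G_iu=\varepsilon$. Suppose the iterations converge to the block-diagonal matrix of a stable $\hat\beta_N$ with $\Sigma_N(\hat\beta_N)$ invertible. Passing to the limit in (3) then gives
$$\langle\hat\Phi\Sigma_N^{-1}\varepsilon\rangle_N=0\qquad\text{at }\beta=\hat\beta_N . \tag{4}$$

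## 4 Statistical analysis

We first prove consistency and then derive the asymptotic distribution. Each argument covers open and closed loop together.

### 4.1 Consistency

**Assumption 1 (Independence and ergodicity).** The process $w$ is quasi-stationary and independent of $v$. For $s=[w^\top,v^\top]^\top$ and every lag $j\ge0$, with probability 1,
$$\langle s(t_k)s^\top(t_{k-j})\rangle_N\to\overline{\mathbb E}\{s(t_k)s^\top(t_{k-j})\}.$$

This is Assumption 2 of [1], together with the ergodicity that its proofs take from [12, Theorem 2.3].

By Lemma 1 in the Appendix, averages of products of our signals converge to their $\overline{\mathbb E}$-values, locally uniformly over stable $\beta$. The limits are continuous in $\beta$, and filtered versions of $w$ and of $v$ are uncorrelated. In particular,
$$\Sigma_N(\beta)\to\bar\Sigma(\beta):=\overline{\mathbb E}\{\varepsilon\varepsilon^\top\}.$$
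Call $\beta$ *admissible* if it is stable and $\bar\Sigma(\beta)$ is invertible, so that the matrices in the theorem are defined. The true parameter is admissible because $\bar\Sigma(\beta^*)=\Sigma_0$.

The error-free regressor $\tilde\Phi$ of [1] is given by
$$\tilde\Phi^\top x=\sum_{i=1}^K\frac{B_i^x-a_i^xG_i^*}{A_i}\,z . \tag{5}$$
The perturbation matrix of [1] is $\Delta=\Phi|_{v=0}-\tilde\Phi$. Set
$$M(\beta)=\overline{\mathbb E}\{\hat\Phi\bar\Sigma^{-1}\tilde\Phi^\top\},\qquad D(\beta)=\overline{\mathbb E}\{\hat\Phi\bar\Sigma^{-1}\Delta^\top\}.$$
Call $\beta$ *nondegenerate* if it is admissible and $M(\beta)$ is nonsingular.

**Theorem 1 (Consistency).** *Under Assumption 1, the following hold in open and in closed loop.*

1. *If an admissible $\beta$ satisfies*
$$\|D(\beta)\|_2<\sigma_{\min}(M(\beta)), \tag{6}$$
*then $\overline{\mathbb E}\{\hat\Phi\bar\Sigma^{-1}\Phi^\top\}$ is nonsingular and $\beta$ is nondegenerate.*

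2. *Suppose that, for all large $N$, the iterations (3) converge to the block-diagonal matrix of $\hat\beta_N$. With probability 1, every nondegenerate accumulation point of $(\hat\beta_N)$ equals $\beta^*$. In particular, suppose that $\hat\beta_N$ has an admissible limit satisfying (6), or merely that it eventually stays in a compact set of nondegenerate points. Then $\hat\beta_N\to\beta^*$ and $\Sigma_N(\hat\beta_N)\to\Sigma_0$ with probability 1.*

*Proof of Statement 1.* The signal $\Phi-\tilde\Phi-\Delta$ is a filtered version of $v$, and $\hat\Phi$ is a filtered version of $w$. Hence $\overline{\mathbb E}\{\hat\Phi\bar\Sigma^{-1}\Phi^\top\}=M+D$. Since (6) is strict, $\sigma_{\min}(M)>0$. Moreover, for $x\neq0$,
$$\|(M+D)x\|\ge(\sigma_{\min}(M)-\|D\|_2)\|x\|>0. \qquad\square$$

*Proof of Statement 2.* From $A_i^*G_i^*=B_i^*$ we get
$$G_i-G_i^*=\frac{(B_i-B_i^*)-(A_i-A_i^*)G_i^*}{A_i}. \tag{7}$$
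The right-hand side is the $i$th filter in (5) for $x=\beta-\beta^*$. Define $\Gamma$ by (5) with $u$ in place of $z$. Summing (7) over $i$ and using (1) gives
$$\varepsilon=v-\Gamma^\top(\beta-\beta^*). \tag{8}$$

Work on the probability-one event of Lemma 1, and let $\hat\beta_N$ tend to a nondegenerate $\bar\beta$ along a subsequence. Along it $\Sigma_N(\hat\beta_N)\to\bar\Sigma(\bar\beta)\succ0$, so (4) holds for large $N$. Substituting (8) into (4) yields the exact equation
$$\boxed{\ \langle\hat\Phi\Sigma_N^{-1}\Gamma^\top\rangle_N\,(\hat\beta_N-\beta^*)=\langle\hat\Phi\Sigma_N^{-1}v\rangle_N\ } \tag{9}$$
with everything evaluated at $\hat\beta_N$.

Both $v$ and $\Gamma-\tilde\Phi$ are filtered versions of $v$ alone, so they are uncorrelated with $\hat\Phi$. By Lemma 1, the limit of (9) is therefore
$$M(\bar\beta)(\bar\beta-\beta^*)=0, \tag{10}$$
and $\bar\beta=\beta^*$. Under either of the final hypotheses, the sequence is bounded and all its accumulation points are nondegenerate. Thus $\hat\beta_N\to\beta^*$ and $\Sigma_N(\hat\beta_N)\to\bar\Sigma(\beta^*)=\Sigma_0$. $\square$

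**Remark 1 (Relation to the original theorem).** Inequality (6) is the hypothesis of [1, Theorem 1], and the perturbation bound in Statement 1 is also used there. Statement 2 in [1] does not specify where (6) is imposed. Its proof starts from a limit $\bar\beta$ of the estimates, inverts the residual covariance at $\bar\beta$, and applies its stability and coprimeness assumption and Statement 1 at that point. This is the case of an admissible limit satisfying (6).

Theorem 1 therefore contains that result, with no exceptional set. The excitation, coprimeness and sampling assumptions of [1] are not needed in addition to (6). Neither proof covers estimates that escape to infinity or to the stability boundary.

The last step in [1] cancels a Sylvester matrix from the left, on the ground that it has full column rank. For $n_{\rm u}n_{\rm y}>1$ that matrix has more columns than rows. Equation (10) avoids this step because $M$ is square.

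The proof of the main theorem is now complete. As an intermediate step, [1] also argues that $M$ is generically nonsingular without (6). We do not use this fact, but it too can be obtained without Sylvester matrices. The excitation and analyticity steps below follow [1,6,7].

Since $\hat\Phi$ and $\tilde\Phi$ coincide at $\beta^*$, we have
$$R:=M(\beta^*)=\overline{\mathbb E}\{\hat\Phi_*\Sigma_0^{-1}\hat\Phi_*^\top\},\qquad \hat\Phi_*=\hat\Phi|_{\beta=\beta^*}.$$
Let $n=\sum_i n_i$. Put $\nu=2n$ if all $m_i<n_i$, and $\nu=2n+1$ otherwise.

**Proposition 1 (Generic nondegeneracy).** *Let Assumption 1 hold, and let every root $\lambda$ of $\prod_iA_i^*$ satisfy $|\operatorname{Im}\lambda|<\pi/h$. Suppose $z$ is persistently exciting of order $\nu$, meaning that $\overline{\mathbb E}\{|c(q)z|^2\}>0$ for every nonzero row polynomial $c$ of degree less than $\nu$. Then $R\succ0$. Moreover, almost every $\beta$ in the connected component of the admissible set containing $\beta^*$ is nondegenerate. In open loop, this component consists of all stable $\beta$.*

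*Proof.* Suppose $x^\top Rx=0$. Put $H_i=(B_i^x-a_i^xG_i^*)/A_i^*$ and $H=\sum_iH_i$. Then $Hz$ has zero power. The ZOH equivalent is $H_{\rm d}=\Pi(q)/\alpha(q)$, with $\alpha$ scalar of degree $2n$ and $\deg\Pi<\nu$. So $\Pi(q)z$ has zero power, and $\Pi=0$.

The step response of $H$ thus vanishes at every sampling instant. It is a combination of terms $t^je^{\lambda t}$, where $\lambda$ is zero or a root of $\prod_iA_i^*$. Distinct $\lambda$ give distinct $e^{\lambda h}$, so the sampled terms are linearly independent. Hence $H=0$.

The $H_i$ have disjoint pole sets and sum to zero, so each is a polynomial. All but at most one are strictly proper, so all vanish. This means $a_i^xB_i^*=A_i^*B_i^x$. At each root of $A_i^*$ some entry of $B_i^*$ is nonzero, so $A_i^*$ divides $a_i^x$. Since $\deg a_i^x\le n_i$, $a_i^x(0)=0$ and $A_i^*(0)=1$, we get $a_i^x=0$ and then $B_i^x=0$. Thus $R\succ0$.

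By Lemma 1, $\det M$ is real analytic on the open admissible set, and it is nonzero at $\beta^*$. A real analytic function on a connected open set is either identically zero or nonzero almost everywhere [14]. This gives the second claim. In open loop $\bar\Sigma\succeq\Sigma_0$, so every stable $\beta$ is admissible. The stable set is then connected, as one sees by moving each denominator root along a segment to $-1$. $\square$

**Remark 2.** The excitation hypothesis above differs from Assumption 1 of [1], which does not ensure $R\succ0$. For a first-order biproper SISO system, $u(t_k)=\cos k$ is exciting of order $2n=2$, but the $3\times3$ matrix $R$ has rank at most 2. In closed loop, a controller with a zero row leaves one input unexcited for every reference. Condition (6) fails in both examples, so they do not affect Theorem 1.

### 4.2 Asymptotic distribution

The next theorem assumes consistency and the nonsingularity of $R$. Both follow from either of the final hypotheses of Theorem 1, and the proof of [1, Theorem 2] likewise relies on its consistency theorem. Both are also necessary for the conclusion. Reordering submodels of equal orders preserves (4), so the estimate may first be aligned with $\beta^*$, as in [1].

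**Theorem 2 (Asymptotic distribution).** *Let Assumption 1 hold, with $v$ independent and identically distributed Gaussian noise. Suppose that $\hat\beta_N$ solves (4) for all large $N$, that $\hat\beta_N\to\beta^*$ in probability, and that $R$ is nonsingular. Then*
$$\sqrt N(\hat\beta_N-\beta^*)\xrightarrow{\rm dist.}\mathcal N(0,P),\qquad P=R^{-1}.$$
*Moreover, $\hat P_N=\langle\hat\Phi\Sigma_N^{-1}\hat\Phi^\top\rangle_N^{-1}$, evaluated at $\hat\beta_N$, tends to $P$ in probability.*

*Proof.* Put $W_N=\Sigma_N(\hat\beta_N)^{-1}$. By Lemma 1, $W_N\to\Sigma_0^{-1}$, $\hat P_N\to P$, and the matrix on the left of (9) tends to $R$, all in probability.

Keep $W_N$ fixed and consider the map $\beta\mapsto\langle\hat\Phi(\beta)W_Nv\rangle_N$. The derivatives of $\hat\Phi$ are filtered versions of $w$. By Lemma 1, the Jacobian of this map is therefore $o_p(1)$, uniformly on a ball about $\beta^*$. Integrating it along the segment from $\beta^*$ to $\hat\beta_N$ turns (9) into
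$$(R+o_p(1))\sqrt N(\hat\beta_N-\beta^*)=\xi_N(W_N),\qquad \xi_N(W):=\sqrt N\langle\hat\Phi_*Wv\rangle_N . \tag{11}$$

Fix a deterministic $W$. Conditionally on $w$, the vector $\xi_N(W)$ is exactly Gaussian, with mean zero and covariance $\langle\hat\Phi_*W\Sigma_0W^\top\hat\Phi_*^\top\rangle_N$. This covariance has a deterministic limit with probability 1. Bounded convergence of the conditional characteristic functions shows that $\xi_N(W)$ converges in distribution. In particular, $\xi_N(\Sigma_0^{-1})\to\mathcal N(0,R)$.

Finally, $\xi_N$ is linear in $W$ and is $O_p(1)$ on each element of a fixed basis. Hence $\xi_N(W_N)=\xi_N(\Sigma_0^{-1})+o_p(1)$. Slutsky's theorem applied to (11) gives the Gaussian limit, with covariance $R^{-1}RR^{-1}=P$. $\square$

In open loop, (8) shows that the Jacobian of $\varepsilon$ at $\beta^*$ is $-\hat\Phi_*^\top$. So $R$ is the Fisher information per sample, which recovers the efficiency statement of [1].

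## 5 Estimation of structured additive models

A structured model has $\beta=f(\rho)$ for a smooth injective map $f$. Let $\beta^*=f(\rho^*)$, with $\rho^*$ interior to the parameter set. The second stage of [1] computes
$$\hat\rho_N\in\arg\min_\rho\ \|\hat\beta_N-f(\rho)\|^2_{Q_N^{-1}},\qquad Q_N\succ0 .$$
For completeness, we derive its distribution by the standard minimum-distance argument; compare [1,13]. The consistency of $\hat\rho_N$ is used without proof in [1], and we make it explicit.

**Theorem 3 (Structured estimate).** *In the setting of Theorem 2, let $Q_N$ tend in probability to a constant $Q\succ0$, and let $J=f'(\rho^*)$ have full column rank. Suppose $\hat\rho_N\to\rho^*$ in probability, which is automatic if $f^{-1}$ is continuous at $\beta^*$. Then*
$$\sqrt N(\hat\rho_N-\rho^*)\xrightarrow{\rm dist.}\mathcal N(0,LPL^\top),\qquad L=(J^\top Q^{-1}J)^{-1}J^\top Q^{-1}.$$
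*Furthermore, $LPL^\top\succeq P_0:=(J^\top P^{-1}J)^{-1}$, with equality for $Q_N=\hat P_N$.*

*Proof.* By minimality,
$$\|\hat\beta_N-f(\hat\rho_N)\|_{Q_N^{-1}}\le\|\hat\beta_N-\beta^*\|_{Q_N^{-1}}=o_p(1).$$
So $f(\hat\rho_N)\to\beta^*$ in probability, which proves the assertion about consistency.

Next, $f(\hat\rho_N)-\beta^*=(J+o_p(1))(\hat\rho_N-\rho^*)$. With probability tending to one, $\hat\rho_N$ is interior and satisfies
$$f'(\hat\rho_N)^\top Q_N^{-1}\big(\hat\beta_N-f(\hat\rho_N)\big)=0.$$
Together these give $\hat\rho_N-\rho^*=(L+o_p(1))(\hat\beta_N-\beta^*)$, and Theorem 2 yields the limit law.

Let $L_0=P_0J^\top P^{-1}$, which is the value of $L$ for $Q=P$. Since $LJ=L_0J=I$, we have $LPL_0^\top=L_0PL_0^\top=P_0$. Hence
$$LPL^\top-P_0=(L-L_0)P(L-L_0)^\top\succeq0 .$$
The choice $Q_N=\hat P_N$ gives $Q=P$ by Theorem 2, and so attains equality. $\square$

## 6 Conclusions

The consistency theorem of [1] follows from identity (7) and a law of large numbers. Every admissible limit of the estimates satisfies $M(\bar\beta)(\bar\beta-\beta^*)=0$, and the theorem's singular-value condition makes $M(\bar\beta)$ invertible. The argument is the same for any number of inputs, outputs and subsystems, with or without feedback. Under white Gaussian noise, its finite-sample form (9) also gives the asymptotic distribution. Convergence of the iterations remains an assumption, as it is in [1].

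## Appendix A. Technical lemma

**Lemma 1.** *Let Assumption 1 hold. Let $a$ and $b$ be entries of $v,\varepsilon,\hat\Phi,\Phi,\tilde\Phi,\Delta,\Gamma$, or linear combinations or $\beta$-derivatives of such entries. On a single event of probability 1,*
$$\langle ab\rangle_N\to\overline{\mathbb E}\{ab\}$$
*uniformly on compact sets of stable parameters. The limit is real analytic in $\beta$. It is zero if $a$ is a filtered version of $w$ alone and $b$ is a filtered version of $v$ alone.*

*Proof.* For a sequence $g=(g_j)_{j\ge0}$ of row vectors with $\|g\|_1=\sum_j\|g_j\|<\infty$, write $(gs)(t_k)=\sum_jg_js(t_{k-j})$. Since $s$ vanishes for $k\le0$, a delay cannot increase its energy on $1\le k\le N$. The triangle and Cauchy–Schwarz inequalities give
$$|\langle(gs)(g's)\rangle_N|\le\|g\|_1\,\|g'\|_1\,\langle\|s\|^2\rangle_N .$$
On the event where Assumption 1 holds for all lags, these bilinear forms on $\ell^1$ are thus bounded uniformly in $N$. Their expectations are uniformly bounded as well.

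By Assumption 1, the forms and their expectations have the same limit when $g$ and $g'$ have finite support. Such sequences are dense in $\ell^1$. The uniform bounds extend the convergence to all of $\ell^1$, uniformly on compact sets. The limit is a bounded bilinear form. It vanishes when $g$ acts only on $w$ and $g'$ only on $v$, because these processes are independent and $v$ has mean zero.

It remains to check that each signal has the form $g(\beta)s$ with $\beta\mapsto g(\beta)\in\ell^1$ analytic. The listed signals arise from companion-form realizations by ZOH discretization and by series, parallel and well-posed feedback connections. For stable $\beta$, each therefore has a realization that is analytic in $\beta$, with a state matrix $F(\beta)$ of spectral radius less than one. The filter $I-F(\beta)q^{-1}$ is invertible in the Banach algebra of $\ell^1$ matrix filters, and inversion is analytic there. Hence $g(\beta)$ is analytic, as are its derivatives. Composing with the bounded bilinear limit completes the proof. $\square$

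Theorem 1 uses only the continuity of these limits in $\beta$.
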